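# Uniform Convergence, Noise Sensitivity and a Sharp Law for Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Even the tightest uniform convergence bound can be vacuous for a network that generalizes. For infinitely wide ReLU networks, the best known example was traced to radial labels and a small output bias, which suggested that the failure is an artifact of that dataset. We show that it is not. For these networks, trained to interpolation with the squared loss, we determine the tightest bound up to constant factors. The result covers every labelling of the sphere in $\mathbb R^d$ with two non-negligible classes, every input density bounded above and below, every output bias, and every sample size $d\le n\le e^{cd}$. The bound on the classification error has the order of the mean *squared* test error, and both have the order of the noise sensitivity of the labels at an explicit angle. In particular, the bound does not tend to zero at any polynomial sample size in this range. We then give a linearly separable dataset on which it stays vacuous up to $\exp(d^{c})$ samples, although the test error vanishes outside narrow ranges of $n$. Finally, we prove that the network splits into a clean part that obeys uniform convergence and a noisy part that is negligible on test data.

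## 1 Introduction

Most generalization guarantees for neural networks compare training and test error uniformly over a class of models. Nagarajan and Kolter (2019) defined the best bound that this method can give, by keeping only the models that training actually produces. They observed that even this bound fails on two concentric spheres. The trained network misclassifies a projected copy of its training set, and that copy is itself a typical sample.

Bachmann, Moosavi-Dezfooli and Hofmann (2021) explained the observation for infinitely wide ReLU networks under the squared loss. They showed that the effect can be removed by a larger output bias or by passing a critical sample size. They concluded that it comes from the radial nature of the labels, and doubted its relevance to data with angular structure. The general question remained open: on an arbitrary labelling, what can uniform convergence prove about a wide network?

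We answer this question in their model. Let $k$ be the largest degree for which the spherical harmonics of degree $k$ span a space of dimension at most $n$. For $n\le e^{\sqrt d}$, $k$ has order $\log n/\log d$. Our main theorem states that

$$
\text{tightest bound}\;\asymp\;\text{mean squared test error}\;\asymp\;\mathbb P\big(y(x)\neq y(\tilde x)\big)\;\gtrsim\;k^{-1/2},
$$

where $x,\tilde x$ are uniform points on the sphere at angle $k^{-1/2}$. The classification error is always at most the squared error. Thus uniform convergence never improves on this elementary inequality by more than a constant factor, and it is loose exactly when classification is easier than regression.

The gap appears on the simplest data. For a halfspace under the uniform distribution, the test error tends to zero at $n=d^{3/2}$, whereas certifying a small fixed error $\epsilon$ takes $d^{\Omega(1/\epsilon^2)}$ samples. After a change of input density, the network misclassifies almost all of its reflected training set, for every bias and up to $\exp(d^c)$ samples. We also prove, for this model, the decomposition into a clean and a noisy part proposed by Nagarajan and Kolter.

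Section 2 reviews earlier work and Section 3 fixes notation. Section 4 recalls the tightest bound and the infinite-width kernels. Section 5 contains the main results, Section 6 the decomposition, and Section 7 a discussion. All proofs are in the appendix.

## 2 Related Work

Nagarajan and Kolter (2019) prove vacuity for a linear model and for an infinitely wide network with exponential activations, each on a purpose-built distribution. Their evidence for ReLU networks is experimental. Zhou et al. (2020) and Negrea et al. (2020) obtain related results in linear regression, and the latter recover uniform convergence through surrogate models. Glasgow et al. (2023) treat one-sided bounds and max-margin networks on a linear and an XOR problem with $d\gtrsim n$. The obstructions of Belkin et al. (2018) and Bartlett and Long (2021) use label noise. Apart from Bachmann et al. (2021), the closest work is that of Yang et al. (2021). They compute uniform convergence over norm balls in random feature regression, for a linear target and $n$ proportional to $d$. We know of no earlier determination of the tightest bound for arbitrary labels.

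That classification can succeed where regression fails was shown for interpolating models by Muthukumar et al. (2021) and McRae et al. (2022). Our main theorem identifies this phenomenon with the failure of uniform convergence.

We also draw on the theory of kernel regression in high dimension. The description of the interpolant as a polynomial plus spikes is due to Ghorbani et al. (2021); see also Bartlett et al. (2021). The special role of the sizes $n\approx d^k$ appears in Liang et al. (2020). Our Theorem 6 is a version of this description for growing degree and non-uniform densities. Coefficient decay for deep ReLU kernels was studied by Chen and Xu (2021) and Bietti and Bach (2021). From Kindler and O'Donnell (2012) we take the idea of using the subadditivity of noise sensitivity in the angle.

## 3 Notation and Definitions

Let $\nu$ be the uniform measure on the unit sphere $\mathbb S\subset\mathbb R^d$. A *dataset* consists of an input distribution $p$ on $\mathbb S$ and a measurable labelling $y:\mathbb S\to\{\pm1\}$. A sample $S$ consists of $n$ independent points $x_i\sim p$ with labels $y_i=y(x_i)$, stacked into $X$ and $\mathbf y$. The test and empirical errors of the classifier $\operatorname{sgn}f$ are $\mathcal L(f)$ and $\hat{\mathcal L}_S(f)$, with $\operatorname{sgn}0=1$. We write $\|\cdot\|_p$ and $\|\cdot\|_\nu$ for the $L^2$ norms under $p$ and $\nu$, and $|\cdot|$ for the Euclidean norm. The coordinates of $x$ are $x^{(1)},\dots,x^{(d)}$.

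The spherical harmonics of degree $j$ form a space of dimension $N_j$, with orthogonal projection $\Pi_j$ in $L^2(\nu)$. The projections $\Pi_{\le j}$ and $\Pi_{>j}$ are defined accordingly. We set

$$k=\max\{j:N_j\le n\}.$$

Throughout, $d\le n\le e^{c_0d}$ for a small absolute constant $c_0$. In particular $k\ge1$.

A sample is *separated* if $|x_i\cdot x_l|\le\rho:=4\sqrt{(\log n)/d}$ for all $i\ne l$. This will fail with probability $O(n^{-4})$. For unbounded functions $Z$ of the sample we use $\mathbb E^*Z=\mathbb E[Z\,\mathbf 1\{S\text{ is separated}\}]$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the kernel parameters $A,s$ of Definition 1 and on parameters declared fixed. The dimension is assumed to exceed a constant of the same kind. No constant depends on $d$, $n$, the labelling or the output bias.

## 4 Uniform Convergence and Infinite-Width Kernels

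### 4.1 The Tightest Bound and Adversarial Sets

For a learner $S\mapsto f_S$, the tightest uniform convergence bound of Nagarajan and Kolter is

$$
\epsilon_{\rm unif}(n,\delta)=\inf_{\mathcal S_\delta}\ \sup_{S,S'\in\mathcal S_\delta}\big|\mathcal L(f_S)-\hat{\mathcal L}_{S'}(f_S)\big|,
$$

where $\mathcal S_\delta$ ranges over sets of samples of probability at least $1-\delta$. This set may depend on both the learner and the dataset.

An *adversarial set* is a random sample $\tilde S$ that has the same law as $S$ but may depend on it. Its accuracy is $a_{\rm adv}=1-\hat{\mathcal L}_{\tilde S}(f_S)$. Both samples lie in $\mathcal S_\delta$ with probability at least $1-2\delta$. In that case, if the training error is zero, the supremum is at least

$$
\max\big\{\hat{\mathcal L}_{\tilde S}(f_S)-\mathcal L(f_S),\ \mathcal L(f_S)\big\}\ \ge\ \tfrac12\hat{\mathcal L}_{\tilde S}(f_S).\tag{1}
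$$

Any lower bound on the left side that holds with probability greater than $2\delta$ is therefore a lower bound on $\epsilon_{\rm unif}$.

### 4.2 Datasets with Angular Structure

A dataset is *$B$-regular* if $1/B\le dp/d\nu\le B$. It is *$q$-balanced* if each class has probability at least $q$. All datasets below are $B$-regular with $B\le d^{1/5}$. We assume nothing about the shape of the classes.

The *noise sensitivity* of the labels is

$$\mathrm{NS}_y(\theta)=\mathbb P\big(y(x)\ne y(\tilde x)\big),$$

where $x\sim\nu$ and $\tilde x$ is uniform among the points at angle $\theta$ from $x$. A halfspace through the origin has $\mathrm{NS}_y(\theta)=\theta/\pi$.

### 4.3 The NNGP and the NTK

As in Bachmann et al., consider a fully connected ReLU network with $L$ layers whose only bias is at the output. Put $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$ and $\kappa_1(t)=\frac1\pi+\int_0^t\kappa_0$, and define

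$$
\Sigma_1(t)=\Theta_1(t)=t,\qquad \Sigma_{l+1}=\kappa_1\circ\Sigma_l,\qquad \Theta_{l+1}=\Theta_l\cdot(\kappa_0\circ\Sigma_l)+\Sigma_{l+1}.
$$

Up to a positive factor, the Gaussian process kernel (NNGP; Lee et al., 2018) on $\mathbb S$ is $\beta^2+\Sigma_L(x\cdot x')$, and the neural tangent kernel (NTK; Jacot et al., 2018) is $\beta^2+\Theta_L(x\cdot x')$. Here $\beta\ge0$ is the rescaled size of the output bias. For either kernel $K$, the infinitely wide network trained to convergence with the squared loss is

$$f_S(x)=K(x,X)K(X,X)^{-1}\mathbf y .$$

This is the interpolant of least norm $\|\cdot\|_K$ in the Hilbert space of $K$, and $\|f_S\|_K^2=\mathbf y^TK(X,X)^{-1}\mathbf y$.

## 5 Arbitrary Labels and Infinite Width

Our arguments use only one property of these kernels.

**Definition 1.** A *power-law kernel* with exponent $s\ge\frac12$ is a kernel $K(x,x')=\beta^2+\sum_{m\ge0}b_m(x\cdot x')^m$ such that, for some $A\geq1$ and all $m$,

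$$A^{-1}(m+1)^{-1-s}\le b_m\le A(m+1)^{-1-s}.$$

**Theorem 1.** *For every $L\ge3$, the NTK and the NNGP are power-law kernels with $s=\frac12$ and $s=\frac32$ respectively. The constant $A$ depends only on $L$.*

From now on $K$ is any power-law kernel. Let $f_{-i}$ be the predictor trained without $x_i$, and let $r_i=y_i-f_{-i}(x_i)$. Let $\chi_i$ be the least-norm interpolant of the value $1$ at $x_i$ and $0$ at the other training points. By linearity $f_S=f_{-i}+r_i\chi_i$. Hence, at any point $\tilde x_i$,

$$
f_S(\tilde x_i)-y_i=\big[f_{-i}(\tilde x_i)-f_{-i}(x_i)\big]+r_i\big[\chi_i(\tilde x_i)-1\big].\tag{2}
$$

The next lemma says that the spike $\chi_i$ is nearly flat at angles well below $k^{-1/2}$.

**Lemma 2.** *Let $(x_i,\tilde x_i)$ be independent pairs with both marginals equal to $p$, and let $\theta_i$ be the angle between $x_i$ and $\tilde x_i$. For each $i$, with probability $1-O(1/d)$,*

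$$|\chi_i(\tilde x_i)-1|\lesssim\sqrt k\,\theta_i+d^{-1/4}.$$

The height $r_i$ of the spike is a test residual. We bound it at every sample size, including the critical sizes $n\approx N_k$.

**Lemma 3.** *For a sample of $n$ or $n-1$ points,*

$$
\mathbb E^*\|f_S-y\|_p^2+\frac{\mathbb E^*\|f_S\|_K^2}{nk^{s}}\ \lesssim\ \min\Big\{1,\ \|\Pi_{>k/2}\,y\|_p^2+\frac1d\Big\}.
$$

### 5.1 The Value of the Tightest Bound

**Theorem 4.** *Fix $B\ge1$, $q>0$ and $\delta\in(0,\frac12)$. For every $B$-regular, $q$-balanced dataset, every $\beta\ge0$ and every $d\le n\le e^{c_0d}$,*

$$
\epsilon_{\rm unif}(n,\delta)\ \asymp\ \mathbb E^*\|f_S-y\|_p^2\ \asymp\ \frac{\mathbb E^*\big[\mathbf y^TK(X,X)^{-1}\mathbf y\big]}{nk^{s}}\ \asymp\ \mathrm{NS}_y\big(k^{-1/2}\big)\ \gtrsim\ k^{-1/2}.
$$

The adversarial set behind the lower bound does not depend on the trained network. Write $\eta=\mathrm{NS}_y(k^{-1/2})$ and take a large constant $M$. For $p=\nu$, move each training point by the angle $k^{-1/2}/M$ in a random direction, and give it its true label. Whatever the labelling, the label changes with probability at least $\eta/M$. The prediction changes with probability only $O(\eta/M^2)$. The network therefore keeps the old label on most of the points that have crossed the class boundary.

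For $n\le e^{\sqrt d}$, the theorem gives

$$\epsilon_{\rm unif}(n,\delta)\gtrsim\sqrt{\frac{\log d}{\log n}},$$

and halfspaces attain this rate. The third expression in the theorem involves the complexity measure of Arora et al. (2019). Once rescaled, that measure has in expectation the order of the best possible bound.

The lower bounds of this paper also apply to one-sided bounds that must serve a family of labellings, as in Glasgow et al. (2023). Indeed, a bound on $\mathcal L-\hat{\mathcal L}$ over a class for the labels $-y$ is a bound on $\hat{\mathcal L}-\mathcal L$ over that class for the labels $y$. It suffices that the family contain both.

### 5.2 The Role of the Bias and the Sample Size

Theorem 4 is uniform in $\beta$, so tuning the bias gains at most a constant factor. We now show that the complete failure seen on concentric spheres can also survive every bias and superpolynomially many samples.

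Fix $\gamma\in(0,\frac14]$. Put $z=\sqrt d\,x^{(1)}$, $g=d^{-\gamma/4}$ and $w=g^{3/2}$. Let $\mathcal B=\{x:g\le|z|\le2g\}$, a pair of thin bands on either side of the equator. The *adversarial bands* are the dataset

$$p=(1-w)\,\nu(\cdot\mid\mathcal B)+w\,\nu,\qquad y=\operatorname{sgn}z .$$

It is noiseless and linearly separable, and it does not depend on $n$. The reflection $z\mapsto-z$ preserves $p$. Reflecting the training points and reversing their labels therefore gives an adversarial set.

**Theorem 5.** *Fix $\gamma\in(0,\frac14]$ and $\delta\in(0,\frac12)$. On the adversarial bands, the following hold for every $\beta\ge0$ and every $d\le n\le\exp(d^{\gamma/100})$.*

1. *We have $\mathbb E\,a_{\rm adv}\lesssim d^{-\gamma/16}$ and $\epsilon_{\rm unif}(n,\delta)\ge\frac12-O(d^{-\gamma/16})$.*
2. *If also $d^{\gamma}N_k\le n\le d^{-\gamma}N_{k+1}$, then $\mathbb E\,\mathcal L(f_S)\lesssim d^{-\gamma/4}$ and $\epsilon_{\rm unif}(n,\delta)\ge1-O(d^{-\gamma/16})$.*

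On a logarithmic scale, the second statement omits only a fraction $O(\gamma)$ of the sample sizes. Over the whole range, uniform convergence certifies no fixed advantage over guessing.

## 6 Decomposition of the Network

### 6.1 A Clean and a Noisy Part

Bachmann et al. split the network along the eigenvectors of $K(X,X)$ and found experimentally that the adversarial effect persists. We use the eigenfunctions of $K$ under $\nu$ instead:

$$f_{\rm clean}=\Pi_{\le k}f_S,\qquad f_{\rm noisy}=\Pi_{>k}f_S .$$

Both parts are determined by the sample. Let $f^\star$ be the best approximation to $y$ in $L^2(p)$ by a polynomial of degree at most $k$, and put

$$\xi=B\,(\log n)\Big(\frac{N_k}{n}+\frac n{N_{k+1}}\Big).$$

**Theorem 6.** *If $\xi$ is below a small constant, then for a sample of $n$ or $n-1$ points,*

$$\mathbb E^*\|f_{\rm clean}-f^\star\|_p^2+\mathbb E^*\|f_{\rm noisy}\|_p^2\lesssim\xi .$$

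*For fixed $\delta$, the learner $S\mapsto f_{\rm clean}$ has $\epsilon_{\rm unif}(n,\delta)\lesssim\sqrt{N_k/n}$.*

In the setting of Theorem 5(2), removing $f_{\rm noisy}$ preserves the bound on the test error and lowers $\epsilon_{\rm unif}$ from $1-o(1)$ to $o(1)$.

### 6.2 Adversarial Accuracy on the Uniform Sphere

The decomposition also gives exact limits for familiar labellings. The case $k=1$ below is a halfspace, and $k=2$ is XOR.

**Corollary 6.1.** *Fix an integer $k\ge1$ and $a\in(k,k+1)$. Let $p=\nu$, $y=\operatorname{sgn}(x^{(1)}\cdots x^{(k)})$ and $n=\lfloor d^a\rfloor$. Form the adversarial set by reflecting the first coordinate. As $d\to\infty$, uniformly in $\beta$,*

$$
\mathbb E\,\mathcal L(f_S)\to0,\qquad \mathbb E\,a_{\rm adv}\to\mathbb P\Big(\big(\tfrac2\pi\big)^{k/2}|Z_1\cdots Z_k|>\tfrac12\Big)\le2\big(\tfrac2\pi\big)^k,
$$

*where the $Z_j$ are independent standard Gaussians.*

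For a halfspace the limit is about $0.53$. A network with vanishing test error thus misclassifies about 47% of the mirror image of its training set.

## 7 Discussion

For wide ReLU networks that interpolate under the squared loss, uniform convergence measures how well the labels are fitted as real numbers. On a connected sphere the labels must jump somewhere, and the smooth part of the network resolves angles only down to about $k^{-1/2}$. The rest of the fit is supplied by spikes, which carry the training labels across the class boundary. On concentric spheres the labels are constant on each component of the support, so this mechanism is absent. The remedy of Bachmann et al. is therefore consistent with our results, but it does not extend to angular labels.

Our results concern the kernel regime, at least two hidden layers and large dimension, and we have not optimized the constants. We do not treat the cross-entropy loss or feature learning. It is natural to ask whether the tightest bound is, in those settings too, comparable to the test value of a surrogate loss.

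# Appendix

## A Omitted Proofs

### A.1 Proof of Theorem 1

All power series below have nonnegative coefficients, and $\succeq$ compares them coefficientwise. Let $\mathcal C$ be the set of series whose $m$-th coefficient is $O(m^{-3/2})$. It is closed under sums and products.

*Upper bounds.* We show by induction that $\Sigma_l'$ and $\kappa_0\circ\Sigma_l$ belong to $\mathcal C$. Clearly $\Sigma_1'\in\mathcal C$. Suppose that $G=\Sigma_l$ has $G'\in\mathcal C$.

We have $G(1)=1$ and $G(0)<1$. The coefficients of $1/(1-G)$ are the expected numbers of visits of a nondecreasing random walk with step distribution $G$, so they are at most $1/(1-G(0))$. Hence $G'/(1-G)$ has bounded coefficients. Let $U=(1-G)^{-1/2}=\sum u_mt^m$. From $2U'=UG'/(1-G)$ and $1-G(t)\ge(1-G(0))(1-t)$ we get

$$(m+1)u_{m+1}\lesssim\sum_{i\le m}u_i\lesssim U\Big(1-\frac1{m+1}\Big)\lesssim\sqrt{m+1}.$$

The coefficients of $(1-t^2)^{-1/2}$ are at most a constant times those of $(1-t)^{-1/2}$. So $(\kappa_0\circ G)'=\frac1\pi G'(1-G^2)^{-1/2}$ is dominated by a multiple of $G'U$, whose coefficients are $O(m^{-1/2})$. Thus $\kappa_0\circ G\in\mathcal C$, and $\Sigma_{l+1}'=(\kappa_0\circ G)G'\in\mathcal C$. This completes the induction. It follows that $\Sigma_L$ has coefficients $O(m^{-5/2})$ and that $\Theta_L\in\mathcal C$.

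*Lower bounds.* Put $\Psi=\prod_{l<L}\kappa_0\circ\Sigma_l$. Each factor has constant term at least $\frac12$, and $\kappa_0\circ\kappa_1\succeq(1+t)/(2\pi)$. Since $L\ge3$, we get $\Psi\succeq c(1+t)\kappa_0(t)$ for some $c>0$. The odd coefficients of $\arcsin$ have order $m^{-3/2}$, so every coefficient of $\Psi$ is $\gtrsim(m+1)^{-3/2}$. Finally, $\Sigma_L'=\Psi$, $\Sigma_L(0)\ge1/\pi$ and $\Theta_L\succeq t\Psi+1/\pi$. ∎

### A.2 Preliminary Estimates

**Spherical harmonics.** We use the following standard facts (Atkinson and Han, 2012). The dimensions are increasing, with $N_0=1$ and

$$\frac d{j+1}\le\frac{N_{j+1}}{N_j}=\frac{(2j+d)(j+d-2)}{(2j+d-2)(j+1)}\le d .$$

They satisfy $(d/j)^j\le N_j\le(2ed/j)^j$ for $1\le j\le d$, and $N_{\le j}:=\sum_{l\le j}N_l\le2N_j$ for $j\le d/2$.

Let $Q_j$ be the Gegenbauer polynomial normalized by $Q_j(1)=1$. The kernel of $\Pi_j$ is $N_jQ_j(x\cdot x')$. Averaging over the points at angle $\theta$ multiplies harmonics of degree $j$ by $Q_j(\cos\theta)$. Moreover,

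$$(2j+d-2)\,tQ_j=(j+d-2)Q_{j+1}+jQ_{j-1},\qquad \max_{[-1,1]}|Q_j'|=\frac{j(j+d-2)}{d-1}.$$

Laplace's integral formula gives $|Q_j(t)|\le\mathbb E\,(t^2+(1-t^2)V^2)^{j/2}$, where $V$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Since $\mathbb EV^2=1/(d-1)$ and $\mathbb P(V^2\le\frac12)\ge\frac12$, we obtain

$$|Q_j(t)|\le t^2+\frac1{d-1}\quad(j\ge2),\tag{3}$$

$$1-Q_j(\cos\theta)\gtrsim\min\{1,j\theta^2\}\quad(\theta\le1),\qquad 1-Q_j(\cos\theta)\le j\theta^2\quad(j\le d).\tag{4}$$

The last inequality follows from the bound on $Q_j'$.

**Scales.** Put $k_-=\lfloor k/2\rfloor$, $k_+=24k$, $\tau=k^{-s}$ and $u=d/k$. Taking $c_0$ small makes $u$ larger than any prescribed absolute constant. The dimension bounds give $u^k\le n\le u^{3k}$. Hence $k\le\log n$, $1/\tau\lesssim n$, and $\rho^2\le48(\log u)/u\le u^{-1/2}$. Also,

$$\frac{kN_{k_-}}n\le ku^{-\lceil k/2\rceil}=\frac{k^2}d\,u^{1-\lceil k/2\rceil}.$$

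Therefore

$$
\rho^{k_+}\le n^{-2},\qquad n^4\le N_{k_+}\le N_{\le k_+}\le n^{24},\qquad \frac{kN_{k_-}}n\lesssim\frac1d,\qquad\frac{N_{k_-}\log n}{n}\lesssim\frac{\log d}d.\tag{5}
$$

**The spectrum.** Write $K=\sum_ja_jQ_j$, where $a_0$ includes $\beta^2$, and set

$$K_{>j}=\sum_{l>j}a_lQ_l,\qquad T_j=\sum_{l>j}a_l,\qquad\mu_j=\sup_{l>j}\frac{a_l}{N_l}.$$

By the recurrence, $t^m=\mathbb E\,Q_{W_m}(t)$ for the Markov chain $W$ that starts at $0$ and steps from $j$ to $j-1$ with probability $j/(2j+d-2)$, and otherwise to $j+1$. Thus

$$a_j=\beta^2\mathbf 1\{j=0\}+\sum_mb_m\,\mathbb P(W_m=j).$$

We draw three conclusions.

- Since $W_m\le m$, we have $T_j\le\sum_{m>j}b_m\lesssim(j+1)^{-s}$.
- Below $d/4$ the drift is at least $\frac12$. So the chain reaches $j\le d/4$ by time $4j$ with probability at least $\frac12$, and $a_j\gtrsim(j+1)^{-1-s}$.
- If $P$ is the transition matrix, the positive vector $G_j=(2j+d-2)/(d-3)$ solves $G=\delta_0+GP$. Iterating gives $\sum_m\mathbb P(W_m=j)\le G_j$. Hence $a_j\lesssim j^{-1-s}G_j\lesssim\min\{j,d\}^{-1-s}$ for $j\ge1$.

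In particular, $a_j\gtrsim\tau/k$ for $j\le k$, and $a_j\lesssim\tau/k$ for $j>k_-$. We also have

$$T_j\lesssim\tau,\qquad\mu_j\lesssim\frac{\tau}{kN_{j+1}}\qquad\text{for }j\in\{k_-,k,k_+\}.\tag{6}$$

Since $\|h\|_K^2=\sum_j(N_j/a_j)\|\Pi_jh\|_\nu^2$, we have $\|\Pi_{>j}h\|_\nu^2\le\mu_j\|h\|_K^2$, and so

$$\|\Pi_{>j}h\|_p^2\le B\mu_j\|h\|_K^2,\qquad\|K_{>j}(\cdot,x)\|_p^2\le B\mu_jT_j.\tag{7}$$

**Separated samples.** In the rest of this subsection the sample may have $n-1$, $n$ or $n+1$ points, with $k$ and $\rho$ unchanged. Each pair violates separation with probability at most $2Be^{-d\rho^2/2}=2Bn^{-8}$. So separation fails with probability $O(n^{-4})$.

Almost surely the entrywise powers of $XX^T$ tend to the identity, so $K(X,X)$ is invertible. On a separated sample, (5) and Gershgorin's theorem show that all entrywise powers of order above $k_+$ have spectrum in $[\frac12,\frac32]$. Both $K-\sum_{m>k_+}b_mt^m$ and $\sum_{m>k_+}b_mt^m-K_{>k_+}$ are positive semidefinite kernels. Hence

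$$\lambda_{\min}(K(X,X))\gtrsim\tau,\qquad\|K_{>k_+}(X,X)\|\lesssim\tau.\tag{8}$$

It follows that, on a separated sample,

$$\|f_S\|_K^2\lesssim n/\tau,\qquad\|f_S\|_\infty\lesssim n,\qquad\|\Pi_{>k_+}f_S\|_\nu^2\lesssim n^{-3}.\tag{9}$$

For the middle bound, use $|f_S(x_1)|=1$ and $\|K(\cdot,x)-K(\cdot,x_1)\|_K\lesssim1$. The bias cancels in this difference.

**Good samples.** The matrix Chernoff inequalities (Tropp, 2012) read as follows. Let $v_i\in\mathbb R^D$ be independent with $|v_i|^2\le R$, let $Y=\sum v_iv_i^T$, and suppose that the spectrum of $\mathbb EY$ lies in $[\lambda_-,\lambda_+]$. Then

$$\mathbb P(\lambda_{\min}(Y)\le\lambda_-/2)\le De^{-\lambda_-/(8R)},\qquad\mathbb P(\|Y\|\ge t)\le D\,2^{-t/R}\quad(t\ge2e\lambda_+).$$

Consequently $\mathbb E\|Y\|\lesssim\lambda_++R\log(2D)$.

Let $j\in\{k_-,k\}$, and suppose that $BN_j(\log n)/n$ is below a small constant. By (5) this always holds for $j=k_-$. We claim that with probability $1-O(n^{-4})$ the sample is *$j$-good*, meaning that it is separated and

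$$|h(X)|^2\ge\tfrac n3\|h\|_p^2\ \text{ whenever }\deg h\le j,\qquad\|K_{>j}(X,X)\|\lesssim nB\mu_j+\tau\log n.\tag{10}$$

For the first bound, apply the lower tail to the vector of values of an $L^2(p)$-orthonormal basis of these polynomials. One can take $R=BN_{\le j}$, because $\|h\|_\infty^2\le N_{\le j}\|h\|_\nu^2\le BN_{\le j}\|h\|_p^2$. For the second, apply the upper tail to the kernel features of degrees in $(j,k_+]$, with $R=T_j$, $\lambda_+=(n+1)B\mu_j$ and $D\le n^{24}$. The higher degrees are covered by (8).

### A.3 Proof of Lemma 2

Suppose that the sample is $k_-$-good. By (8), $\|\chi_i\|_K^2=(K(X,X)^{-1})_{ii}\lesssim1/\tau$. We split $\chi_i$ by degree.

*Degrees at most $k_-$.* On the sample, $\Pi_{\le k_-}\chi_i$ equals the $i$-th unit vector minus $(\Pi_{>k_-}\chi_i)(X)$. The latter has squared length at most $\|K_{>k_-}(X,X)\|\,\|\chi_i\|_K^2$. By (10), (6) and (5),

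$$
\|\Pi_{\le k_-}\chi_i\|_\infty^2\lesssim\frac{BN_{k_-}}n\Big(\frac{nB}{kN_{k_-+1}}+\log n\Big)\lesssim\frac{B^2+B\log d}d\lesssim d^{-1/2}.\tag{11}
$$

This estimate holds for all three sample sizes in A.2.

*Degrees in $(k_-,k_+]$.* By Cauchy–Schwarz and (4), the squared change of this part between $x_i$ and $\tilde x_i$ is at most

$$2\|\chi_i\|_K^2\sum_{k_-<j\le k_+}a_j\big(1-Q_j(\cos\theta_i)\big)\lesssim k\theta_i^2 .$$

*Degrees above $k_+$.* This part is $\sum_lc_lK_{>k_+}(\cdot,x_l)$, where $c$ is the $i$-th column of $K(X,X)^{-1}$, so $|c|\lesssim1/\tau$. The term $l=i$ changes by $|c_i|$ times

$$
\sum_{j>k_+}a_j\big(1-Q_j(\cos\theta_i)\big)\le\sum_{m>k_+}b_m(1-\cos^m\theta_i)\lesssim k^{1/2-s}\sum_{m\ge1}m^{-3/2}\min\{1,m\theta_i^2\}\lesssim\tau\sqrt k\,\theta_i .
$$

Here we used $s\ge\frac12$. The other terms change by at most $|c|D_i$, where

$$D_i^2=\sum_{l\ne i}\big(K_{>k_+}(\tilde x_i,x_l)-K_{>k_+}(x_i,x_l)\big)^2.$$

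Unconditionally, $x_l$ is independent of $(x_i,\tilde x_i)$, so (7) gives $\mathbb ED_i^2\le4nB\mu_{k_+}T_{k_+}\lesssim\tau^2Bn^{-3}$. Thus $D_i\le\tau d^{-1/4}$ with probability $1-O(1/d)$.

Adding the three changes and using $\chi_i(x_i)=1$ proves the lemma. ∎

### A.4 Proof of Lemma 3

Let $h$ have finite kernel norm. Adding to $h$ the least-norm interpolant of $\mathbf y-h(X)$ gives an interpolant of $\mathbf y$. So by (8), on a separated sample,

$$\tau\|f_S\|_K^2\lesssim\tau\|h\|_K^2+|\mathbf y-h(X)|^2.$$

Take $h=0$, or take $h=\bar y:=\Pi_{\le k_-}y$, for which $\tau\|\bar y\|_K^2\lesssim kN_{k_-}\lesssim n/d$. Taking expectations proves the bound on the norm term for all three sample sizes.

Next consider a $k_-$-good sample. By (11),

$$1=\chi_i(x_i)\le O(d^{-1/4})+\|\chi_i\|_K\sqrt{T_{k_-}},$$

so $\|\chi_i\|_K^2\gtrsim1/\tau$. Let $\alpha=K(X,X)^{-1}\mathbf y$. Comparing the coefficients of $K(\cdot,x_i)$ in $f_S=f_{-i}+r_i\chi_i$ gives $\alpha_i=r_i\|\chi_i\|_K^2$. Hence, by (8),

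$$\sum_ir_i^2\lesssim\tau^2|\alpha|^2\lesssim\tau\|f_S\|_K^2 .$$

Now let $S^+$ be $S$ with one more independent point. Then $\mathbb E^*\|f_S-y\|_p^2$ is the mean square of the last residual of $S^+$, restricted to the event that $S$ is separated. By (9), the event that $S^+$ is not good contributes $O(n^2\cdot n^{-4})$. Goodness is invariant under permutations of $S^+$, so exchangeability gives

$$\mathbb E^*\|f_S-y\|_p^2\lesssim\frac\tau n\,\mathbb E^*\|f_{S^+}\|_K^2+n^{-2}.\tag{12}$$

The first part of the proof bounds the right side. ∎

### A.5 Proof of Theorem 4

Put $\theta_0=k^{-1/2}$ and $\eta=\mathrm{NS}_y(\theta_0)$. In this proof constants may depend on $B,q,\delta$, but not on the integer $M$.

**Step 1: noise sensitivity.** For a uniform pair at angle $\theta$, let

$$\mathcal E_\theta(h)=\mathbb E\big(h(x)-h(\tilde x)\big)^2=2\sum_j\big(1-Q_j(\cos\theta)\big)\|\Pi_jh\|_\nu^2 .$$

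Then $\mathcal E_\theta(y)=4\,\mathrm{NS}_y(\theta)$ and $\mathcal E_\theta(h)\le4\|h\|_\nu^2$.

Divide the arc from $x$ to $\tilde x$ into $M$ equal pieces. The endpoints of each piece form a uniform pair at angle $\theta/M$. If $y(x)\ne y(\tilde x)$, the label changes across some piece. Therefore

$$\mathrm{NS}_y(\theta/M)\ge\mathrm{NS}_y(\theta)/M.\tag{13}$$

Since $\theta_0\le1$, some integer multiple $\varphi$ of $\theta_0$ lies in $[\pi/3,2\pi/3]$. By (3) and $Q_1(t)=t$, we have $Q_j(\cos\varphi)\le\frac12$ for all $j\ge1$. So $4\,\mathrm{NS}_y(\varphi)\ge\operatorname{Var}_\nu(y)\ge2q/B$, and (13) gives

$$\eta\gtrsim k^{-1/2}\ge d^{-1/2}.$$

By (4), $\|\Pi_{>k/2}\,y\|_\nu^2\lesssim\eta$. Lemma 3 now yields, for $n$ or $n-1$ points,

$$\mathbb E^*\|f_S-y\|_p^2+\frac\tau n\mathbb E^*\|f_S\|_K^2\lesssim\eta.\tag{14}$$

**Step 2: the squared error and the norm.** For $j\le k_+$, (4) gives

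$$1-Q_j(\cos(\theta_0/M))\lesssim M^{-2}\big(1-Q_j(\cos\theta_0)\big).$$

Let $R=\|f_S-y\|_\nu^2$. Using (9) for the higher degrees, every separated sample satisfies

$$\mathcal E_{\theta_0/M}(f_S)\lesssim M^{-2}\mathcal E_{\theta_0}(f_S)+n^{-3}\lesssim M^{-2}(\eta+R)+n^{-3}.\tag{15}$$

On the other hand, (13) gives

$$4\eta/M\le\mathcal E_{\theta_0/M}(y)\le2\mathcal E_{\theta_0/M}(f_S)+8R.$$

Taking $M$ to be a large constant shows that $R\gtrsim\eta$. Applying (12) to a sample of $n-1$ points then shows that $\frac\tau n\mathbb E^*\|f_S\|_K^2\gtrsim\eta$ for $n$ points. So both terms in (14) have order $\eta$.

**Step 3: the lower bound on $\epsilon_{\rm unif}$.** Write $p=B^{-1}\nu+(1-B^{-1})p'$ for a probability measure $p'$. Draw independent pairs $(x_i,\tilde x_i)$ as follows. With probability $1/B$, take a uniform pair at angle $\theta_0/M$. Otherwise take $x_i=\tilde x_i\sim p'$. Both marginals are $p$, so the points $\tilde x_i$ with their true labels form an adversarial set $\tilde S$. Assume $d\ge M^4$.

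Call $i$ *unstable* if $|f_S(\tilde x_i)-y_i|>\frac12$. We bound the two terms in (2). The function $f_{-i}$ is independent of $(x_i,\tilde x_i)$. By (14), (15) and Markov's inequality, the first term exceeds $\frac14$ in absolute value with probability $O(\eta/M^2+n^{-3})$.

By Lemma 2, the second term is $O(|r_i|/M)$ outside an event of probability $O(1/d)$. By (14), it exceeds $\frac14$ in absolute value with probability $O(\eta/M^2+1/d)$. Since $1/d\lesssim\eta d^{-1/2}\le\eta/M^2$, each index is unstable with probability $O(\eta/M^2)$. With probability $1-O(1/M)$, there are therefore at most $n\eta/(4BM)$ unstable indices.

The number of $i$ with $y(\tilde x_i)\ne y_i$ is binomial, with mean at least $n\eta/(BM)$ by (13). By Chebyshev's inequality it is at least half its mean, except with probability $O(M/(n\eta))=O(1/M)$. Each such index that is not unstable is misclassified. Thus

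$$\mathbb P\Big(\hat{\mathcal L}_{\tilde S}(f_S)\ge\frac\eta{4BM}\Big)\ge1-O(1/M).$$

Choose a constant $M$ for which the right side exceeds $2\delta$. Then (1) gives $\epsilon_{\rm unif}\ge\eta/(8BM)$.

**Step 4: the upper bound on $\epsilon_{\rm unif}$.** Recall that $\bar y=\Pi_{\le k_-}y$ satisfies $\|y-\bar y\|_\nu^2\lesssim\eta$ and $\tau\|\bar y\|_K^2\lesssim n/d$. By (14) and Markov's inequality, for a large constant $C$, the function $f_S-\bar y$ lies with probability at least $1-\delta/2$ in

$$\mathcal H=\big\{h:\ \|h\|_\nu^2\le C\eta,\ \ \|h\|_K^2\le Cn\eta/\tau\big\}.$$

Every $h\in\mathcal H$ has $\mathcal L(\bar y+h)\le\|\bar y+h-y\|_p^2\lesssim\eta$. We will prove that

$$\mathbb E\sup_{h\in\mathcal H}\hat{\mathcal L}_S(\bar y+h)\lesssim\eta.\tag{16}$$

This suffices. Indeed, take for $\mathcal S_\delta$ the samples for which $f_S-\bar y\in\mathcal H$ and the supremum in (16) is at most $2/\delta$ times its mean. Both errors in the definition of $\epsilon_{\rm unif}$ are then $O(\eta)$.

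An error at $x_i$ forces one of $|\bar y-y|$, $|\Pi_{\le k}h|$ and $|\Pi_{>k}h|$ to be at least $\frac13$ there. The first case accounts for $O(n\eta)$ indices in expectation. For the other two we use symmetrization and contraction (Boucheron et al., 2005). For a $\Lambda$-Lipschitz function $\psi$, a class of functions $h$, and independent uniform signs $\sigma_i$,

$$
\mathbb E\sup_h\sum_i\psi(h(x_i))\le n\sup_h\mathbb E\,\psi(h(x))+2\Lambda\,\mathbb E\sup_h\sum_i\sigma_ih(x_i).\tag{17}
$$

*Degrees at most $k$.* Apply (17) to the functions $\Pi_{\le k}h$ with $\psi(t)=\min\{1,9t^2\}$. The first term is $O(n\eta)$. In the second, degree $j$ contributes at most a constant times

$$\sqrt{nN_j}\,\sup_{h\in\mathcal H}\|\Pi_jh\|_\nu\lesssim n\sqrt\eta\,\min\{N_j/n,\ a_j/\tau\}^{1/2}.$$

For $j\le k_-$, the square roots of the minima sum to $O(d^{-1/2})$, by (5). For $k_-<j\le k$, bound the minimum by the geometric mean. Its square root is then $O((N_j/(nk))^{1/4})$, and these terms sum to $O(k^{-1/4})$. The total is $O(n\sqrt\eta\,k^{-1/4})=O(n\eta)$.

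*Degrees above $k$.* Let $\Delta$ be the off-diagonal part of $K_{>k}(X,X)$, and let $Z=\sup_{v\in[-1,1]^n}v^T\Delta v$. Suppose that $|\Pi_{>k}h|\ge\frac13$ at exactly $t$ sample points. Let $v$ hold the signs of $\Pi_{>k}h$ at these points and vanish elsewhere. Cauchy–Schwarz gives

$$t^2/9\le\|h\|_K^2\ v^TK_{>k}(X,X)\,v\lesssim\frac{n\eta}\tau(\tau t+Z).$$

Hence $t\lesssim n\eta+Z/\tau$. It remains to show that $\mathbb EZ\lesssim n\tau k^{-1/2}$.

For $I\subseteq[n]$, let $\Delta_I$ keep the entries $(i,l)$ of $\Delta$ with $i\in I$ and $l\notin I$. For a uniformly random subset,

$$\Delta=4\,\mathbb E_I\Delta_I.\tag{18}$$

Fix $I$ and put $F_v=\sum_{l\notin I}v_lK_{>k}(\cdot,x_l)$. Then $v^T\Delta_Iv\le\sum_{i\in I}|F_v(x_i)|$, and

$$\sup_v\sum_{i\in I}\sigma_iF_v(x_i)=\sum_{l\notin I}\Big|\sum_{i\in I}\sigma_iK_{>k}(x_i,x_l)\Big|.$$

Condition on the points outside $I$, and apply (17) with $\psi=|\cdot|$, followed by (7). This gives

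$$\mathbb E\sup_vv^T\Delta_Iv\le n\sqrt{B\mu_k}\ \mathbb E\sup_v\|F_v\|_K+2n\sqrt{nB\mu_kT_k}.$$

By duality, $\sup_v\|F_v\|_K$ is the supremum of $\sum_{l\notin I}|h(x_l)|$ over $h=\Pi_{>k}h$ with $\|h\|_K\le1$. By (17) and (7) again, its mean is at most $n\sqrt{B\mu_k}+2\sqrt{nT_k}$. Since $N_{k+1}>n$, (6) gives $\mu_k\lesssim\tau/(kn)$. Therefore

$$\mathbb EZ\lesssim n^2\mu_k+n\sqrt{n\mu_k\tau}\lesssim n\tau k^{-1/2}\lesssim n\tau\eta .$$

This proves (16) and the theorem. ∎

### A.6 Proof of Theorem 5

Under $\nu$, the density of $z$ on $[-1,1]$ is bounded above and below by positive constants. So $\nu(\mathcal B)\asymp g$, and the dataset is $B$-regular with $B=1/w=d^{3\gamma/8}$. Also $k\le\log n\le d^{\gamma/100}$.

For a univariate polynomial $h$ of degree at most $m$, with $m\geq1$, the classical inequalities of Nikolskii and Markov on $[-1,1]$ state that $\|h\|_\infty\lesssim m\|h\|_{L^2}$ and $\|h'\|_\infty\le m^2\|h\|_\infty$. Hence

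$$\|h'\|_\infty\lesssim m^3\|h\|_{L^2[-1,1]},\qquad\|h''\|_\infty\lesssim m^5\|h\|_{L^2[-1,1]}.\tag{19}$$

*Adversarial accuracy.* Write $x=(z/\sqrt d,\ \sqrt{1-z^2/d}\ \omega)$. Under $\nu$, the unit vector $\omega$ is uniform and independent of $z$. A polynomial $h$ of degree at most $k_+$ has the form

$$h=h_0(z,\omega)+\sqrt{1-z^2/d}\ h_1(z,\omega),$$

where $h_0,h_1$ are polynomials of degree at most $k_+$ in $z$, and are respectively even and odd in $\omega$. The two terms are orthogonal, so

$$\mathbb E_\omega\int_{-1}^1(h_0^2+h_1^2)\,dz\lesssim\|h\|_\nu^2.$$

On $\mathcal B$, the reflection $x\mapsto\tilde x$ changes $z$ by at most $4g$ and preserves $\omega$ and the square root. By (19),

$$\mathbb E_\nu\big[(h(\tilde x)-h(x))^2\mid\mathcal B\big]\lesssim g^2k^6\|h\|_\nu^2 .$$

Apply this to $h=\Pi_{\le k_+}f_{-i}$. Lemma 3 gives $\mathbb E^*\|f_{-i}\|_\nu^2\lesssim B$, and by (9) the higher degrees contribute $O(n^{-3}/g)$. The conditional laws of $p$ and $\nu$ on $\mathcal B$ agree. So, given $x_i\in\mathcal B$, the first term in (2) exceeds $\frac14$ in absolute value with probability

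$$O\big(g^{1/2}k^6+n^{-3}/g\big)=O(d^{-\gamma/16}).$$

For $x_i\in\mathcal B$, the angle $\theta_i$ is $O(g/\sqrt d)$, so Lemma 2 bounds the second term by $O(d^{-1/4}|r_i|)$ outside an event of probability $O(1/d)$. By Lemma 3, this exceeds $\frac14$ with probability $O(d^{-1/2})$. Finally, $\mathbb P(x_i\notin\mathcal B)\le w$.

Outside these events, $f_S(\tilde x_i)$ has sign $y_i$, while the true label is $-y_i$. Thus $\mathbb E\,a_{\rm adv}\lesssim d^{-\gamma/16}$. Markov's inequality and (1) complete the proof of the first statement.

*Test error.* By symmetry, $f^\star$ is an odd polynomial in $z$ of degree at most $k$. Let $\lambda$ be its derivative at $0$, and let $\varrho=\|f^\star\|_p$. Since $z$ is among the polynomials onto which we project,

$$\varrho\ge\frac{\mathbb E_p[yz]}{\|z\|_p}\gtrsim\frac g{\sqrt w}=g^{1/4}.$$

As $p\ge w\nu$, it follows that $w\|f^\star\|_\nu\le\sqrt w\,\varrho\lesssim g^{1/2}\varrho^2$. Since $k^5g^2\le w$, Taylor's theorem and (19) give

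$$|f^\star-\lambda z|\lesssim k^5g^2\|f^\star\|_\nu\lesssim g^{1/2}\varrho^2\qquad\text{on }\mathcal B.$$

Consequently

$$\varrho^2=\mathbb E_p[yf^\star]=(1-w)\,\lambda\,\mathbb E_\nu\big[|z|\mid\mathcal B\big]+O(g^{1/2}\varrho^2).$$

For large $d$ this forces $\lambda g\ge\varrho^2/4$. Hence $yf^\star\ge\varrho^2/5\gtrsim g^{1/2}$ on $\mathcal B$, and every function $f$ satisfies

$$\mathcal L(f)\le w+O\big(\|f-f^\star\|_p^2/g\big).$$

Under the assumption of the second statement, $\xi\le2d^{3\gamma/8+\gamma/100-\gamma}$. Theorem 6, proved independently below, gives

$$\mathbb E\,\mathcal L(f_S)\lesssim w+\xi/g+n^{-4}\lesssim d^{-\gamma/4},$$

and the same bound for $f_{\rm clean}$. Markov's inequality and (1) finish the proof. ∎

### A.7 Proof of Theorem 6

The signs of polynomials of degree at most $k$ form a class of VC dimension at most $2N_k$. For fixed $\delta$, a class of VC dimension $D$ has uniform deviation $O(\sqrt{D/n})$ with probability $1-\delta$ (Boucheron et al., 2005). This proves the last claim. On a separated sample, (6), (7) and (9) give

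$$\|f_{\rm noisy}\|_p^2\lesssim\frac{Bn}{N_{k+1}}\le\xi.$$

It remains to bound $h=f_{\rm clean}-f^\star$.

*The off-diagonal matrix.* Let $\Delta$ be as in A.5. We bound its norm by decoupling, as in Vershynin (2012). Note that $nB\mu_k\lesssim\tau\xi/\log n$. Also $\xi\ge2(\log n)/\sqrt d$, because $N_{k+1}\le dN_k$.

Given $x_i$, the variables $K_{>k}(x_i,x_l)^2\,\mathbf 1\{|x_i\cdot x_l|\le\rho\}$, for $l\ne i$, are independent. They are $O(\tau^2\rho^4)$ by (3), and their means sum to at most $nB\mu_kT_k$ by (7). The scalar Chernoff bound shows that, with probability $1-O(n^{-4})$, every row of $\Delta$ has squared length at most a deterministic number

$$R\lesssim nB\mu_k\tau+\tau^2\rho^4\log n\lesssim\frac{\tau^2\xi}{\log n}.$$

Let $\Omega$ be the event that this holds and the sample is $k$-good. Then $\mathbb P(\Omega^c)=O(n^{-4})$, and on $\Omega$ we have $\|K_{>k}(X,X)\|\le C\tau\log n$ for a constant $C$.

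Fix $I$ and condition on the points outside $I$. We may assume that their $K_{>k}$-matrix has norm at most $C\tau\log n$, since otherwise $\Omega$ fails. The rows of $\Delta_I$ are independent. By (7), their second-moment matrices have norm at most $CB\mu_k\tau\log n$. Replace each row of squared length above $R$ by zero, which changes nothing on $\Omega$. The matrix Chernoff bound gives

$$\mathbb E\big[\|\Delta_I\|^2\mathbf 1_\Omega\big]\lesssim nB\mu_k\tau\log n+R\log n\lesssim\tau^2\xi .$$

By (18) and Jensen's inequality, $\mathbb E[\|\Delta\|^2\mathbf 1_\Omega]\lesssim\tau^2\xi$.

*The polynomial part.* Put $r^\star=y-f^\star$ and $\alpha=K(X,X)^{-1}\mathbf y$. Interpolation means that

$$h(X)=r^\star(X)-T_k\alpha-\Delta\alpha .$$

On $\Omega$, take the inner product with $h(X)$ and bound the three terms.

- Let $\phi$ be the vector of an $L^2(p)$-orthonormal basis of the polynomials of degree at most $k$, and let $\zeta=\sum_ir^\star(x_i)\phi(x_i)$. Then $|h(X)^Tr^\star(X)|\le\|h\|_p|\zeta|$. The summands of $\zeta$ have mean zero, so $\mathbb E|\zeta|^2\le2nBN_k$.
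- We have $h(X)^T\alpha=\langle h,f_S\rangle_K$ and $\|h\|_K^2\lesssim(BkN_k/\tau)\|h\|_p^2$. By (9), $T_k|h(X)^T\alpha|\lesssim\sqrt{nBkN_k}\,\|h\|_p$.
- By (8), $|h(X)^T\Delta\alpha|\lesssim|h(X)|\,\|\Delta\|\sqrt n/\tau$.

Using $\|h\|_p\lesssim|h(X)|/\sqrt n$ from (10), we conclude that on $\Omega$

$$\|h\|_p^2\lesssim\frac{|\zeta|^2}{n^2}+\frac{BkN_k}n+\frac{\|\Delta\|^2}{\tau^2}.$$

Since $k\le\log n$, this gives $\mathbb E[\|h\|_p^2\mathbf 1_\Omega]\lesssim\xi$. On separated samples outside $\Omega$, we have $\|h\|_p\le\|f_S\|_\infty+\|f_{\rm noisy}\|_p+1\lesssim n$. These samples contribute $O(n^{-2})=O(\xi)$. ∎

### A.8 Proof of Corollary 6.1

For large $d$ we have $N_k\le n<N_{k+1}$, and $\xi\to0$. The polynomial $f^\star$ has degree at most $k$ and is odd in each of the first $k$ coordinates. Hence

$$f^\star=c_d\prod_{j\le k}\sqrt d\,x^{(j)}.$$

The rescaled coordinates converge, with all moments, to independent standard Gaussians. So $c_d\to\mathbb E|Z_1\cdots Z_k|=(2/\pi)^{k/2}$. Thus $f^\star$ has sign $y$ almost everywhere, and the limiting law of $|f^\star|$ has no atoms. Theorem 6 gives $\mathbb E\,\mathcal L(f_S)\to0$.

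The angle between $x_i$ and its reflection tends to zero in probability. By Lemmas 2 and 3, so does the second term in (2). Both $x_i$ and $\tilde x_i$ are uniform and independent of $f_{-i}$, so Theorem 6 lets us replace $f_{-i}$ by $f^\star$ in the first term. Therefore

$$f_S(\tilde x_i)=y_i\big(1-2|f^\star(x_i)|\big)+o_{\mathbb P}(1).$$

The true label of $\tilde x_i$ is $-y_i$, which gives the stated limit. The final inequality is Markov's. None of the estimates depends on $\beta$. ∎
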